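# Distribution-Free Dominance in Predictive Density Estimation with Parametric Constraints: The Critical Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n$ from a location family on $\mathbb R^d$ is used to estimate, under Kullback-Leibler loss, the joint density of $m$ further independent observations. The location lies in a closed convex set $C\ne\mathbb R^d$ with nonempty interior. We ask how large $m$ must be for the Bayes estimator against the uniform prior on $C$ to be at least as good as the best equivariant estimator for every error density. For a half-space, $m\ge 10^4n$ suffices, and the Bayes estimator is then minimax without any shape, smoothness or moment condition. For a slab, $m\ge Kn$ suffices, with an absolute constant $K$. In both cases there are counterexamples whenever $m<3n$. For every other such $C$, and all $n$ and $m$, the excess risk is unbounded over error densities. The main tool is a distribution-free square-root law for the posterior probability of a half-space.

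*AMS subject classifications:* 62C20, 62F15, 62F30, 60E15.

*Key words and phrases:* difference set, dominance, Kullback-Leibler loss, location family, minimaxity, predictive density, restricted parameter space.

## 1 Introduction

### 1.1 Preamble

Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_m)$ consist of independent observations with Lebesgue density $f(\cdot-\theta)$ on $\mathbb R^d$, where $f$ is known. The parameter belongs to a closed convex set $C\neq\mathbb R^d$ with nonempty interior. An estimator $\hat q$ of $q_\theta(y)=\prod_{j\le m}f(y_j-\theta)$ has risk

$$R(\theta,\hat q)=E_\theta\log\frac{q_\theta(Y)}{\hat q(Y|X)} .$$

The best equivariant estimator $\hat q^{BI}$ is generalized Bayes against Lebesgue measure and has constant risk $R_0\in[0,\infty]$. Let $\hat q^U$ be the Bayes estimator against Lebesgue measure on $C$.

Kubokawa, Marchand, Strawderman and Turcotte (2013), hereafter KMST, proved that $\hat q^U$ dominates $\hat q^{BI}$ on a half-line when the predicted density satisfies a log-concavity condition. The sample sizes play no part in their theorem. We ask whether a condition on the sample sizes can replace the condition on the density.

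Define the *critical horizon* $m^*(n,C)$ as the least $m_0\ge1$ such that

$$R(\theta,\hat q^U)\le R_0\quad\text{for all } m\ge m_0,\text{ all densities } f,\text{ and all }\theta\in C,$$

with $m^*=\infty$ if there is no such $m_0$. Posterior consistency does not show that $m^*$ is finite. The bound must be uniform in $f$, and the two risks agree on the boundary of a half-space, so there is no margin near that boundary. We prove the following.

**(A)** If $C$ is a half-space, then $3n\le m^*(n,C)\le10^4n$.

**(B)** If $C$ is a slab $\{a_1\le c'\theta\le a_2\}$, then $3n\le m^*(n,C)\le Kn$ for an absolute constant $K$.

**(C)** For every other $C$, $m^*(n,C)=\infty$.

For $d=1$, (A) and (B) cover all half-lines and compact intervals.

### 1.2 Outline of paper

Section 2 expresses the risk difference through posterior probabilities. Section 3 proves the upper bounds in (A) and (B). They rest on Theorem 3.1, which compares the posteriors for two sample sizes. Section 4 gives the lower bound $3n$, using Singer difference sets, and proves (C).

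### 1.3 Brief review of previous findings

The point estimation antecedents are Katz (1961) and Farrell (1964) for half-lines, and Hartigan (2004) for a normal mean in a convex set. Fourdrinier et al. (2011) proved the predictive version of Hartigan's theorem. Thus the failure in (C) never occurs for normal errors.

The closest result is Theorem 3.2 of KMST. It holds at every horizon, but its hypothesis excludes Student, Cauchy and multimodal densities. Later dominance results treat particular models: see L'Moudden et al. (2017) for gamma models, and Marchand and Sadeghkhani (2018) for a restricted difference of normal means. We know of no earlier result in which the horizon replaces the shape condition.

Theorem 3.1 resembles the Kolmogorov-Rogozin inequality (Rogozin, 1961), with multiplication of likelihoods in place of convolution. Kagan et al. (2013) obtained another distribution-free comparison of sample sizes: $n$ times the variance of the Pitman estimator is nonincreasing in $n$. Here a comparison is needed at each distance from the boundary, and the relevant quantity need not be monotone in the sample size. Hart and Rinott (2022) study a related nonmonotonicity of expected posterior probabilities.

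## 2 General representations of the risk difference

Put $N=n+m$, $X_{n+j}=Y_j$ and $Z_i=X_i-\theta$. Let $\Pi_k$, with density $\pi_k$, be the posterior given $X_1,\dots,X_k$ under Lebesgue measure on $\mathbb R^d$. Let $\mathcal A_k=\sigma(Z_i-Z_1:i\le k)$. We use Pitman's (1939) observation that

$$s\mapsto\pi_k(X_1+s)\ \text{ is the conditional density of } -Z_1 \text{ given }\mathcal A_k. \tag{2.1}$$

Indeed, both densities are proportional to $\prod_{i\le k}f(Z_i-Z_1-s)$.

**Lemma 2.1** *We have $R_0=E\log\{\pi_N(\theta)/\pi_n(\theta)\}=E\,\mathrm{KL}(\Pi_N\|\Pi_n)$. Put $L_k=E_\theta[-\log\Pi_k(C)]$. If $L_n<\infty$, then*

$$R(\theta,\hat q^U)=R_0+L_N-L_n. \tag{2.2}$$

**Proof.** Bayes' formula gives

$$\frac{q_\theta(Y)}{\hat q^{BI}(Y|X)}=\frac{\pi_N(\theta)}{\pi_n(\theta)},\qquad \frac{\hat q^U(Y|X)}{\hat q^{BI}(Y|X)}=\frac{\Pi_N(C)}{\Pi_n(C)}.$$

Take expected logarithms. For the second expression of $R_0$, condition on $\mathcal A_N$ and use (2.1). ■

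For normal errors, the second ratio is the representation of George, Liang and Xu (2006).

Fix a vector $c\ne0$. Let $S=-c'Z_1$, and let $F_k$ be the conditional distribution function of $S$ given $\mathcal A_k$. It is continuous. Define

$$P_k(B)=\Pi_k\{\vartheta:c'(\vartheta-\theta)\in B\},\qquad U_k(t)=P_k(-\infty,t]=F_k(S+t). \tag{2.3}$$

Then $U_k(0)$ is uniform on $(0,1)$. For $t\ge0$, set

$$H_k(t)=E[-\log U_k(t)],\qquad G_k(t)=1-H_k(t).$$

The function $H_k$ is continuous and nonincreasing, with $H_k(0)=1$. For the half-space $C=\{c'\theta\le a_0\}$, (2.2) becomes

$$R(\theta,\hat q^U)=R_0-\{H_n(t)-H_N(t)\},\qquad t=a_0-c'\theta. \tag{2.4}$$

Write $\varphi(u,v)=v-u+u\log(u/v)$, with $0/0=0\log0=0$. This function is jointly convex. For $0\le u\le v$, it satisfies $\varphi(u,v)=\int_u^v(1-u/x)\,dx\ge(v-u)^2/(2v)$.

**Lemma 2.2** *For $t,T>0$,*

$$G_k(t)=E\int\Big\{1-\frac{F_k(w-t)}{F_k(w)}\Big\}dF_k(w)=E\Big[1-\frac{U_k(-t)}{U_k(0)}\Big]>0, \tag{2.5}$$

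$$\int_0^TG_k(t)\,dt=E\int\varphi\big(F_k(y-T),F_k(y)\big)\,dy. \tag{2.6}$$

**Proof.** Since $G_k(t)=E\log\{F_k(S+t)/F_k(S)\}$, we have

$$G_k(t)=E\iint 1\{s<w\le s+t\}\,\frac{dF_k(s)\,dF_k(w)}{F_k(w)}.$$

Integration over $s$ gives (2.5). Positivity holds because $F_k(w-t)<F_k(w)$ for $F_k$-almost every $w$.

Integration over $t\in[0,T]$ replaces the indicator, for $s<w$, by $(T-w+s)_+$. This is the length of $\{y:y-T<s,\ w\le y\}$. Integrating over $s$ and $w$ with $y$ fixed gives (2.6). ■

In particular,

$$D_k:=E\int\frac{\{F_k(y)-F_k(y-1)\}^2}{F_k(y)}\,dy\le2\int_0^1G_k(t)\,dt\le2G_k(1). \tag{2.7}$$

A second consequence is that truncation to a half-space never loses on average over distances from the boundary.

**Proposition 2.1** *For all $f$, $n$, $m$ and $T>0$, we have $\int_0^T\{H_n(t)-H_N(t)\}\,dt\ge0$.*

**Proof.** Apply Jensen's inequality in (2.6), using $F_n(y)=E[F_N(y)|\mathcal A_n]$. ■

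## 3 Half-spaces and slabs: dominance for long horizons

### 3.1 Preliminary results

Let $r=\lfloor N/n\rfloor$, and split the first $rn$ observations into $r$ consecutive blocks of size $n$. Applying (2.3) to block $i$ gives $P^i$ and $U^i(t)=F^i(S^i+t)$. These are independent copies of $P_n$ and $U_n$, and $P^1=P_n$.

Call a random point $\tau$ *equivariant* if $S+\tau$ is $\mathcal A_N$-measurable. Such a point has no atoms, since $F_N$ is continuous. Call a process $\xi$ equivariant if $\xi(t)=\tilde\xi(S+t)$, where $\tilde\xi$ is jointly measurable with respect to $\mathcal A_N$ and the Borel sets. Each $U^i$ is equivariant, because $F^i$ and $S^i-S$ are $\mathcal A_N$-measurable.

The first lemma bounds the full posterior in terms of any equivariant procedure. We then build suitable procedures from the blocks.

**Lemma 3.1** *(i) If $\xi\ge0$ is equivariant and $0<E\int_0^\infty\xi^2\,dt<\infty$, then*

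$$G_N(1)\ge\frac{\big(E\int_0^1\xi\,dt\big)^2}{2E\int_0^\infty\xi^2\,dt}.$$

*(ii) If $\tau$ is equivariant and $\Pr(\tau\notin[0,1])\le\eta\le1$, then $H_N(1)\le\eta\log(e/\eta)\le2\sqrt\eta$.*

**Proof.** (i) Conditioning on $\mathcal A_N$ gives

$$E\int_0^1\xi\,dt=E\int\tilde\xi(y)\{F_N(y)-F_N(y-1)\}\,dy,\qquad E\int_0^\infty\xi^2\,dt=E\int\tilde\xi(y)^2F_N(y)\,dy.$$

Apply the Cauchy-Schwarz inequality and (2.7).

(ii) Put $y=S+\tau$, $u=F_N(y-1)$ and $p=F_N(y)-u$. Then $Ep\ge1-\eta$ and $u\le1-p$. Restrict the integral in (2.5) to $w\in(y-1,y]$, where $F_N(w-1)\le u$. Since $u\log(1+p/u)$ increases in $u$, that integral is at least

$$\varphi(u,u+p)=p-u\log(1+p/u)\ge p+(1-p)\log(1-p).$$

Hence $H_N(1)\le E[(1-p)\log\{e/(1-p)\}]$. On $[0,1]$, the function $x\log(e/x)$ is concave, increasing and at most $2\sqrt x$. The claim follows from Jensen's inequality. ■

For the rest of this section, write

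$$g=G_n(1),\qquad h=E[1-U_n(1)]\le H_n(1),\qquad D=D_n.$$

**Lemma 3.2** *Let $\rho=\min\{e^{-g^2/32},\,2h^{1/4}\}$. Given any $l\ge1$ blocks, there is an equivariant $\tau$, depending only on the errors in those blocks, with $\Pr(\tau\notin[0,1])\le\rho^l$.*

**Proof.** If $h=0$, take $\tau=\inf\{t:U^i(t)=1\}$ for one of the blocks. Suppose $h>0$. For $v\in(0,1)$, put

$$u=u(v)=\Pr(U_n(1)\le v)\le v,\qquad \rho(v)=\sqrt{uv}+\sqrt{(1-u)(1-v)}.$$

Let $B(t)$ count the given blocks with $U^i(t)\le v$. Then $B(0)$ and $B(1)$ are binomial with success probabilities $v$ and $u$. If $u<v$, their likelihood ratio is monotone, so some $j\in\{1,\dots,l\}$ satisfies

$$\Pr(B(0)<j)+\Pr(B(1)\ge j)=\sum_i\min\{\Pr(B(0)=i),\Pr(B(1)=i)\}\le\rho(v)^l.$$

The last step bounds each minimum by the geometric mean. The point $\tau=\sup\{t:B(t)\ge j\}$ is equivariant, and lies in $[0,1]$ whenever $B(0)\ge j>B(1)$.

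It remains to choose $v$. Since $H_n(1)=\int_0^1u(v)\,dv/v$,

$$g=\int_0^1\frac{v-u(v)}v\,dv\le\int_0^1\frac{2\{\sqrt v-\sqrt{u(v)}\}}{\sqrt v}\,dv.$$

So some $v$ has $\sqrt v-\sqrt u\ge g/4$, and then $1-\rho(v)\ge\frac12(\sqrt v-\sqrt u)^2\ge g^2/32$. Alternatively, $v=1-\sqrt h$ gives $u\le\sqrt h$ by Markov's inequality, and hence $\rho(v)\le2h^{1/4}$. The better of the two choices has $\rho(v)\le\rho<1$, so it also has $u<v$. ■

Lemma 3.2 is too weak when $g$ is small, as it is near the boundary. There we use Lemma 3.1(i) with the process

$$b(t)=\frac{U_n(t)-U_n(t-1)}{U_n(t)},\qquad \bar b(t)=Eb(t).$$

**Lemma 3.3** *The following properties hold:*

*(i) $\int_0^1\bar b\,dt=E\int_0^\infty b^2\,dt=D$;*

*(ii) $\bar b(t)\le2D$ for $t\ge0$, and $g/2\le D\le2g$;*

*(iii) $\int_0^{T+1}\bar b\,dt\le G_n(T)+2D$ for $T\ge0$.*

**Proof.** Let $p_s(y)=F_n(y-s)-F_n(y-s-1)$, and use the inner product $\langle u,v\rangle=E\int uv/F_n\,dy$. Monotonicity of $F_n$ gives $\langle p_s,p_s\rangle\le D$ for $s\ge0$. Conditioning on $\mathcal A_n$, we find

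$$\int_t^{t+1}\bar b(s)\,ds=\langle p_0,p_t\rangle\le D\quad(t\ge0), \tag{3.1}$$

and $E\int_0^\infty b^2\,dt=\langle p_0,p_0\rangle=D$. This proves (i).

For $t\ge0$ and $0\le s\le1$, we have $b(t)\le1-U_n(t+s-2)/U_n(t+s)$. Averaging over $s$ gives $\bar b(t)\le\langle p_0+p_1,p_t\rangle\le2D$. Also $\bar b(0)=g$ by (2.5), and $D\le2g$ by (2.7). This proves (ii).

For $T\le1$, (iii) follows from (3.1). For $t\ge1$, the inequality $1-x\le-\log x$ gives $\bar b(t)\le G_n(t)-G_n(t-1)$. Hence $\int_1^T\bar b\,dt\le G_n(T)$ when $T>1$. Apply (3.1) to the two remaining unit intervals. ■

### 3.2 Minimaxity for half-spaces

**Theorem 3.1** *If $r=\lfloor N/n\rfloor\ge10^4$, then for every density $f$ on $\mathbb R^d$, every $c\ne0$ and every $t\ge0$,*

$$H_N(t)\le H_n(t)^{\sqrt r/100}.$$

**Proof.** The case $t=0$ is trivial, and rescaling $c$ reduces the others to $t=1$. Put $\kappa=\sqrt r/100\ge1$ and $H=H_n(1)=1-g$.

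**[1] Case of $\kappa g\le0.035$.** Let $k=\lfloor r/20\rfloor$ and $l=r-k$. We use $l$ blocks to locate the parameter roughly, and the other $k$ to retain the fine structure of the posterior. Define

$$\Sigma(t)=-\sum_{i\le l}\log U^i(t),\qquad \tau=\sup\{t:\Sigma(t)\ge l-2\sqrt l\}.$$

This is a confidence bound based on Fisher's combination of $p$-values; compare Singh, Xie and Strawderman (2005).

The variable $\Sigma(0)$ has mean and variance $l$, so Cantelli's inequality gives $\Pr(\tau\ge0)\ge4/5$. For $t\ge0$, we have $0\le-\log U^i(t)\le-\log U^i(0)$. Thus $\Sigma(t)$ has mean $l\{1-G_n(t)\}$ and variance at most $2l$. By Cantelli's inequality again,

$$\Pr(\tau\ge t)\le\frac2{2+(\sqrt l\,G_n(t)-2)_+^2}.$$

Since $G_n$ is continuous and $G_n(0)=0$,

$$EG_n(\tau_+)=\int_0^\infty\Pr(\tau\ge t)\,dG_n(t)\le\frac{2+\pi/\sqrt2}{\sqrt l}<\frac{4.23}{\sqrt l}.$$

Let $b^i$ be the copy of $b$ in block $i$, and consider the equivariant process

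$$\xi(t)=1\{t\le\tau+1\}\sum_{i=l+1}^rb^i(t).$$

Independence of the blocks and Lemma 3.3 give $E\int_0^1\xi\,dt\ge\frac45kD$ and

$$E\int_0^\infty\xi^2\,dt\le kD+k^2E\int_0^{\tau_++1}\bar b^{\,2}\,dt\le kD+2k^2D\Big(\frac{4.23}{\sqrt l}+2D\Big).$$

Apply Lemma 3.1(i). The resulting bound increases in $D$, and $D\ge g/2$, so

$$G_N(1)\ge\frac{0.64\,D}{2/k+16.92/\sqrt l+8D}\ge\frac{0.64\,g}{4/k+33.84/\sqrt l+8g}.$$

We have $k\ge499\kappa$ and $\sqrt l\ge97\kappa$. The last denominator is therefore at most $(0.01+0.35+0.28)/\kappa=0.64/\kappa$. Hence $H_N(1)\le1-\kappa g\le(1-g)^\kappa$.

**[2] Case of $\kappa g>0.035$ and $H\ge2^{-8}$.** Put $y=\kappa g$ and $x=rg^2/32=312.5y^2>0.382$. Lemma 3.2 with all $r$ blocks and Lemma 3.1(ii) give $H_N(1)\le(1+x)e^{-x}$. Therefore

$$-\log H_N(1)\ge x-\log(1+x)\ge\frac{x^2}{2(1+x)}\ge43y^2.$$

If $g\le1/2$, then $-\kappa\log H\le(2\log2)y<1.5y\le43y^2$. If $g>1/2$, then $y>1/2$ and $-\kappa\log H\le(16\log2)y<43y^2$.

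**[3] Case of $H<2^{-8}$.** Here $\rho\le2H^{1/4}\le H^{1/8}$. The same two lemmas give $H_N(1)\le2H^{r/16}\le H^\kappa$. ■

The minimax risk over a half-space equals $R_0$. For $d=1$ this is Theorem 3.1 of KMST. For general $d$ it follows from their Corollary 2.1, applied to an increasing sequence of cubes filling the half-space. Combining this fact with (2.4) and Theorem 3.1 gives the following.

**Corollary 3.1** *Let $C=\{c'\theta\le a_0\}$ and $m\ge10^4n$. For every density $f$, the estimator $\hat q^U$ is minimax on $C$, and*

$$R(\theta,\hat q^U)\le R_0-\big\{H_n(t)-H_n(t)^{\sqrt r/100}\big\}\le R_0,\qquad t=a_0-c'\theta\ge0.$$

*If $R_0<\infty$, the improvement is strict whenever $t>0$ and $H_n(t)>0$. This includes all interior points sufficiently near the boundary, and all interior points when $f$ is everywhere positive.*

**Remark 3.1** The order $\sqrt r$ of the exponent cannot be improved. For normal errors, $H_N(t)=H_n(t\sqrt{N/n})$ and $-\infty<H_n'(0+)<0$. Hence $\log H_N(t)/\log H_n(t)\to\sqrt{N/n}$ as $t\downarrow0$.

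**Remark 3.2** Scale families on $(0,\infty)$ are covered by taking logarithms. The proof also applies to a univariate location-scale family with $n\ge2$, unrestricted location and $\sigma\ge b_0$. Take the right Haar prior, put $S=\log(|X_2-X_1|/\sigma)$, and let $\mathcal A_k$ be generated by the maximal invariant. The posterior law of this pivot is its conditional sampling law (Hora and Buehler, 1966), and $S^i-S$ is invariant, so the argument is unchanged. With Theorem 4.2 of KMST, it shows that the truncated right Haar prior gives a minimax estimator for every $f$ when $m\ge10^4n$.

### 3.3 Case of a slab

Let $C=\{a_1\le c'\theta\le a_2\}$ and fix $\theta\in C$. Replacing $c$ by a positive or negative multiple, we may write $\Pi_k(C)=P_k[-\alpha,1]$ with $0\le\alpha\le1$. Then

$$L_k=H_k^-(\alpha)+\mathcal E_k,\qquad \mathcal E_k=E\log\frac{P_k[-\alpha,\infty)}{P_k[-\alpha,1]}, \tag{3.2}$$

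where $H_k^-$ is the function $H_k$ for the vector $-c$. Theorem 3.1 controls the first term. We bound the second by a discrete entropy. Given a random point $\tau$, let $K_j=(\tau+j-1,\tau+j]$ for $j\in\mathbb Z$, and define $J$ by $0\in K_J$.

**Lemma 3.4** *Suppose that $S+\tau$ and the weights $w_j\ge0$ are $\mathcal A_k$-measurable, and that $\sum_jw_j\le1$. Then $\mathcal E_k\le E[-\log w_J]$.*

**Proof.** The ratio in (3.2) is largest at $\alpha=0$, so $\mathcal E_k\le-1-E\log P_k[0,1]$. Put $p_j=P_k(K_j)=\Pr(J=j|\mathcal A_k)$. Given $\mathcal A_k$ and $J$, the variable $P_k[0,\tau+J]/p_J$ is uniform on $(0,1)$. Since $\tau+J\le1$, it follows that $\mathcal E_k\le E[-\log p_J]$. Now apply Gibbs' inequality conditionally on $\mathcal A_k$. ■

**Theorem 3.2** *There is an absolute constant $K$ with the following property. If $C$ is a slab in $\mathbb R^d$ and $m\ge Kn$, then $R(\theta,\hat q^U)\le R_0$ for every density $f$ and every $\theta\in C$. If $R_0<\infty$, the inequality is strict at all interior points sufficiently near the boundary.*

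**Proof.** We may assume that $R_0<\infty$ and $r>10^4$. Put $I=E[-\log P_n[-1,1]]$. For equivariant $\tau$, the weights

$$w_j^0=\tfrac13P^1(K_{j-1}\cup K_j\cup K_{j+1})$$

are $\mathcal A_N$-measurable, sum to one, and satisfy $w_J^0\ge P^1[-1,1]/3$.

We first check that $L_n<\infty$. Take $\tau$ from Lemma 3.2, using blocks $2,\dots,r$. Then $J$ is independent of $P^1$, and $\Pr(J=0)>0$. Reducing the divergence in Lemma 2.1 to the partition $\{K_0,K_0^c\}$ gives

$$R_0+\log2\ge E[-1\{J=0\}\log P^1(K_0)]\ge\Pr(J=0)\,I.$$

So $I<\infty$. Lemma 3.4 with $k=n$, $\tau=-S$ and the weights $w^0_j$ then gives $\mathcal E_n\le I+\log3<\infty$.

From (3.2), $\mathcal E_n\ge EP_n(1,\infty)=h$ and $\mathcal E_n\ge L_n-1\ge I-1$. Put $\lambda=\max\{h,I-1\}$. We show that $\mathcal E_N\le\lambda$ once $r$ exceeds an absolute constant. Both assertions then follow from (2.2), (3.2) and Theorem 3.1. Set $\delta=10^{-4}$.

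**[1] Case of $g\ge\delta$.** Use the point $\tau$ built above from blocks $2,\dots,r$. We have

$$\Pr(J\ne0)\le\eta:=\rho^{r-1}\le256h^2e^{-(r-9)\delta^2/32}.$$

This is at most $(h/12)^2$ when $r$ exceeds an absolute constant. Apply Lemma 3.4 with $w_j=(1-\eta)1\{j=0\}+\eta w_j^0$. Using the independence of $J$ and $P^1$, and then $I\le\lambda+1$, we obtain

$$\mathcal E_N\le-\log(1-\eta)+\eta\{\log(3/\eta)+I\}\le6\sqrt\eta+\lambda/2\le\lambda.$$

**[2] Case of $g<\delta$.** The function $\Psi(t)=EU_n(t)$ is the distribution function of the difference of two conditionally independent copies of $S$. It is therefore continuous and symmetric about zero. By Lemma 3.3, $\Psi(t)-\Psi(t-1)\le\bar b(t)\le4\delta$ for $t\ge0$. By symmetry, every unit interval has $\Psi$-mass at most $4\delta$.

Consider the compact interval

$$V=\Big\{t:\Big|\frac1{r-1}\sum_{i=2}^rU^i(t)-\frac12\Big|\le\delta\Big\}.$$

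It is independent of $P^1$ and has equivariant endpoints. Suppose $r-1\ge1/(4\delta^3)$. Chebyshev's inequality gives $\Pr(0\notin V)\le\delta$, and also $\Pr(t\in V)\le\delta$ whenever $|\Psi(t)-\frac12|>2\delta$. Hence $EP^1(V)\le5\delta$.

Take $\tau=\max V$, and let $Q\le1$ be the sum of $w_j^0$ over those $j$ for which $K_j$ meets $V$. Then $Q\le P^1(V+[-2,2])$, so $EQ\le21\delta$. By Markov's inequality, the event $\{0\in V,\ Q\le e^{-4}\}$ has probability at least $0.8$. Apply Lemma 3.4 with

$$w_j=\tfrac12w_j^0+\tfrac12w_j^0\,1\{K_j\cap V\ne\emptyset\}/Q.$$

This yields

$$\mathcal E_N\le I+\log6+E[1\{0\in V\}\log Q]\le I+\log6-3.2<I-1\le\lambda.\qquad■$$

## 4 Failure of dominance

### 4.1 Short horizons

The examples here are normal densities multiplied by a rapidly oscillating periodic factor. The phase of that factor remains diffuse after $n$ observations and is almost determined by $n+1$. At a suitable distance from the boundary, learning the phase nearly halves $G_k$. The normal factor multiplies $G_k$ by only $\sqrt{N/n}$, which does not compensate when $N<4n$.

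**Theorem 4.1** *Let $C$ be a half-space or a slab, and let $1\le m<3n$. There are a bounded density $f$ with $R_0<\infty$ and a point $\theta\in C$ such that $R(\theta,\hat q^U)>R_0$. In particular, $\hat q^U$ is not minimax.*

**Proof.** First take $d=1$, $c=1$ and $C=(-\infty,a_0]$. Let $\phi$ be the standard normal density, and let $\gamma$ be a bounded density on $\mathbb R/\mathbb Z$, extended periodically. Put $f_\varepsilon(x)\propto\phi(x)\gamma(x/\varepsilon)$. Here $R_0<\infty$, because the equivariant estimator $\prod_j\phi(y_j-x_1)$ has finite risk.

*Step 1: the limit as $\varepsilon\to0$.* Write $V_i=Z_i/\varepsilon\bmod1$, $\Gamma(x)=\prod_{i\le k}\gamma(V_i+x)$ and $\ell(u)=\exp(-k\bar Zu-ku^2/2)$, where $\bar Z$ is the mean of $Z_1,\dots,Z_k$. For $0<t\le1$, (2.5) gives

$$\frac{G_k(\varepsilon t)}\varepsilon=E\,\frac{\int_0^t\Gamma(x)\,\ell(\varepsilon x)\,dx}{\int_0^1\Gamma(x)\,\varepsilon\sum_{j\ge0}\ell(\varepsilon(x+j))\,dx}.$$

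As $\varepsilon\to0$, the law of $(Z_i,V_i)$ converges to $\phi\otimes\gamma$. Moreover, $\ell(\varepsilon x)\to1$ and the Riemann sum tends to $\int_0^\infty\ell$, uniformly for $x\in[0,1]$ and bounded $\bar Z$.

For $\varepsilon\le1/2$, the fraction is at most $2e^{2k|\bar Z|+k}$. This bound is uniformly integrable, since $f_\varepsilon/\phi$ is uniformly bounded. The ratio $\int_0^t\Gamma/\int_0^1\Gamma$ is continuous in $(V_1,\dots,V_k)$ wherever its denominator is positive, which holds almost surely in the limit. Consequently,

$$\frac{G_k(\varepsilon t)}\varepsilon\to\sqrt k\,\psi_k\int\frac{\phi^2}{\Phi},\qquad \psi_k=E_\gamma\frac{\int_0^t\Gamma}{\int_0^1\Gamma}. \tag{4.1}$$

*Step 2: a periodic factor.* For a nonempty set $B\subset\mathbb Z_M$, let $\gamma$ be the density of $(\beta+\omega)/M$. Here $\beta$ and $\omega$ are independent and uniform on $B$ and $[0,\frac12)$. Write $V_i=(\beta_i+\omega_i)/M$. Then $\Gamma$ is a constant multiple of the indicator of the arcs

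$$M^{-1}\big(j+[-\min_i\omega_i,\ \tfrac12-\max_i\omega_i)\big),\qquad j\in\bigcap_{i\le k}(B-\beta_i).$$

Let $\nu_k$ be the number of these arcs. One of them always has $j=0$. With $t=1-1/(2M)$, the interval $[0,t]$ omits only the negative part of that arc. By symmetry, the omitted fraction of the arc has mean $1/2$, so

$$\psi_k=1-\tfrac12E[1/\nu_k].$$

*Step 3: the choice of $B$.* Let $p$ be prime and $M=(p^{n+2}-1)/(p-1)$. By Singer's (1938) theorem, the points of the projective space of dimension $n+1$ over $\mathbb F_p$ can be labelled by $\mathbb Z_M$ so that the hyperplanes are the $M$ translates of one set $B$. The sets $B-\beta_i$ are then independent, uniformly chosen hyperplanes through the point $0$.

Any $n$ of them share a line, so $\nu_n\ge p+1$. The linear forms vanishing at the point $0$ make up a vector space of dimension $n+1$. The probability that $n+1$ independent uniform nonzero forms fail to span it is at most $\sum_{j=1}^np^{j-n-1}<1/(p-1)$. When they span it, $\nu_{n+1}=1$ and hence $\nu_N=1$.

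Thus $\psi_n\to1$ and $\psi_N\to1/2$ as $p\to\infty$. Since $N<4n$, we can fix $p$ with $\sqrt N\psi_N<\sqrt n\,\psi_n$. By (4.1), $H_N(\varepsilon t)>H_n(\varepsilon t)$ for small $\varepsilon$. Now (2.4) proves the claim for a half-line.

*Step 4: slabs and higher dimensions.* Keep this density and consider the interval $[\theta-s,\theta+\varepsilon t]$. We have $L_N\ge H_N(\varepsilon t)$. Also $L_n<\infty$, by Lemma 3.4 with $\tau=-S$ and $w_j=2^{-|j|}/3$. Dominated convergence gives $L_n\to H_n(\varepsilon t)$ as $s\to\infty$, so $L_N>L_n$ for large $s$. Rescaling $f$ fits the example to any given interval. For $d>1$, multiply $f$ by a normal density in the directions orthogonal to $c$. This leaves $L_n$ and $L_N$ unchanged. ■

### 4.2 Other convex restrictions

**Theorem 4.2** *Let $C\subset\mathbb R^d$ be closed and convex with nonempty interior, and suppose that it is not $\mathbb R^d$, a half-space or a slab. For all $n,m\ge1$, there are a point $\theta\in C$ and bounded, compactly supported densities $f_\delta$ such that $R_0$ stays bounded and $R(\theta,\hat q^U)\to\infty$ as $\delta\to0$.*

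**Proof.** Write $C=C_0+L$, where $L$ is the lineality space and $C_0\subset L^\perp$ contains no line. The hypothesis means that $\dim L^\perp\ge2$. A nonempty closed convex set containing no line has an exposed point (Rockafellar, 1970, Corollary 18.5.3 and Theorem 18.6). Translate such a point of $C_0$ to $\theta=0$. A hyperplane of $L^\perp$ exposing it contains a vector $u_1\ne0$, and $\mathbb Ru_1\cap C=\{0\}$.

Choose $v$ in the interior of $C$, so that $-v\notin C$. Complete $u_1$ to a basis $u_1,\dots,u_d$, and for $0<\delta\le1$ put

$$Q_\delta=\Big\{x_1u_1+\delta\sum_{j\ge2}x_ju_j:\max_j|x_j|\le1\Big\}.$$

Scale the basis so that $v+2Q_1\subset C$, $(-v+2Q_1)\cap C=\emptyset$ and $v\notin4Q_1$. Let $f_\delta$ be uniform on $Q_\delta\cup(Q_\delta+v)$. Thus $Z_i=W_i+\beta_iv$, where $W_i$ and $\beta_i$ are independent and uniform on $Q_\delta$ and $\{0,1\}$.

Put $T_k=\bigcap_{i\le k}(W_i+Q_\delta)\subset2Q_\delta$. The posterior $\Pi_k$ is uniform on

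- $T_k\cup(T_k+v)$, if $\beta_1=\dots=\beta_k=1$;
- $T_k\cup(T_k-v)$, if $\beta_1=\dots=\beta_k=0$;
- $T_k$, otherwise.

In the first case $\Pi_k(C)\ge1/2$. Writing $|\cdot|$ for volume and $\Lambda_k=E\log(|T_k|/|T_k\cap C|)$, we obtain

$$(1-2^{-k})\Lambda_k\le L_k\le(1-2^{-k})\Lambda_k+\log2. \tag{4.2}$$

Let $s=1-\max_{i\le k}\|W_i\|$, in the norm with unit ball $Q_\delta$. Then $T_k\supset sQ_\delta$ and $E\log(1/s)<\infty$. Convexity gives $|sQ_\delta\cap C|\ge s^d|Q_\delta\cap C|>0$, so $\Lambda_k<\infty$. Likewise $A=E\log(|Q_\delta|/|T_N|)$ is finite, and by linear invariance it does not depend on $\delta$.

Since $T_N\subset T_n$ and $|T_n|\le|Q_\delta|$, Lemma 2.1 and the definition of $\Lambda_k$ give

$$R_0\le A+\log2,\qquad \Lambda_n\le\Lambda_N+A,\qquad \Lambda_N\ge\log\frac{|Q_\delta|}{|2Q_\delta\cap C|}-A.$$

The set $C$ is closed and meets $\mathbb Ru_1$ only at $0$. Dominated convergence in the coordinates $x_j$ therefore gives $|2Q_\delta\cap C|/|Q_\delta|\to0$, so $\Lambda_N\to\infty$. By (4.2),

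$$L_N-L_n\ge(2^{-n}-2^{-N})\Lambda_N-A-\log2\to\infty,$$

and (2.2) completes the proof. ■

## 5 Concluding remarks

Corollary 3.1 and Theorems 3.2, 4.1 and 4.2 establish (A), (B) and (C). Among proper closed convex restrictions with nonempty interior, a long horizon can replace all conditions on the error density exactly for half-spaces and slabs. For these, the critical horizon is of order $n$, uniformly in the dimension.

We have not determined the best constants. The value $10^4$ comes from crude estimates, and the constant our proof gives for slabs is far larger. Nor do we claim that $3$ is sharp. Finding $\sup_n m^*(n,C)/n$ for a half-line remains open. The method also does not cover a restricted location with unknown scale, where the standardized distance to the boundary is no longer a translation parameter.
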